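# Adaptive Kernel Mixing Can Outperform Every Kernel It Mixes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active learning with a Gaussian process (GP) usually queries the point of largest predictive variance. For a fixed kernel this rule ignores the labels, so it cannot locate a discontinuity. The HACK method of Aravindan et al. mixes several kernels with AdaHedge weights, and its guarantees show that the mixture tracks its best kernel. We ask whether the mixture can converge faster than all of its kernels, and we prove that it can. Consider exact observations of a piecewise $C^2$ function on an interval with one jump, and mix the Matérn-1/2 and Matérn-3/2 kernels. Started from a sufficiently fine fixed grid, HACK spends asymptotically half of its $T$ queries near the jump and locates it to within $e^{-cT}$. Its leading expert attains the minimax error $O(T^{-2})$ in every $L^p$ with $p<\infty$, and its mixture mean attains $O(T^{-1-1/p})$. Either kernel alone, categorical kernel sampling and Bayesian model averaging have error $\Omega(T^{-1/p})$, and equal weights are inconsistent. The gain comes from feedback between the queries and the clipped losses, which holds the weight of the smoother kernel at order $1/T$.

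## 1. Introduction

Gaussian processes are standard surrogates for expensive simulators, whose output is often smooth except at a change of regime. In Bayesian active learning (BAL), the surrogate also decides where to evaluate next, most often by maximizing its predictive variance. For a fixed kernel, this variance depends only on the earlier inputs. The design is therefore determined before any label is seen, and a jump remains hidden in a gap between design points.

Aravindan et al. [1] introduced HACK, which treats candidate kernels as experts, scores them by a clipped log loss, and weights them with AdaHedge [2]. Its mixture-of-Gaussians variant, HACK-MoG, maximizes the variance of the weighted mixture. This variance contains a term measuring the disagreement between the experts' means. The analysis in [1] assumes that one expert has a persistent loss advantage, called a *loss gap*. It concludes that the mixture behaves like that expert, with the disagreement appearing as an error term.

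Unlike the experts' variances, however, the disagreement depends on the labels. This suggests a question: **can the mixture converge at a better rate than every kernel in it?**

We answer this affirmatively, without changing the HACK update. A rough kernel and a smooth kernel always disagree near a jump. When the smooth kernel has enough weight, the disagreement draws a query to the jump, where that kernel predicts badly and loses weight. The queries then return to the smooth regions, where it predicts well and regains weight. Clipping makes these losses and gains the same size, so the two kinds of query occur equally often.

Querying by disagreement goes back to query-by-committee [3], for which Freund et al. [4] proved exponential label savings in classification. Krogh and Vedelsby [5] applied it to regression. The mixture variance was used for GP ensembles by Polyzos et al. [6], with Bayesian model averaging (BMA), and by Riis et al. [7], with sampled hyperparameters. Zhang et al. [8] use a Hellinger measure of disagreement between kernels. These GP studies report empirical gains. We know of no earlier proof that such an ensemble has a better rate than its members. Target-dependent greedy kernel methods do have improved rates [9], but they inspect the residual throughout the domain and assume that the target lies in the kernel's native space.

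Other work builds inhomogeneity into the method. Gramacy and Lee [10] and Dondjio and Karvonen [11] partition the domain and fit local GPs. Castro et al. [12] and Bull [13] obtain faster rates under noise with dedicated sampling schemes. Closest to our setting, Plaskota et al. [14] study exact samples of piecewise $C^q$ functions with one singular point. Their singularity-detecting algorithm has $L^p$ error of order $T^{-q}$, whereas nonadaptive methods cannot improve on $T^{-1/p}$. The optimal rate is thus known, and comparing rules of different orders is an old device in adaptive quadrature. Our contribution is to show that online mixing of two stationary kernels reaches this rate by itself.

### Contributions:

- We determine the weight dynamics of HACK-MoG on functions with a jump. There is no loss gap, and the queries divide evenly between the jump and the rest of the domain (Theorem 5.1).
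- We prove that the resulting dataset and leading expert are minimax optimal (Theorem 5.2 and Corollary 5.3).
- We prove lower bounds for each type of BAL baseline in [1] and for the categorical variant HACK-Cat (Theorem 5.4 and Proposition 5.5).
- On a pool of $N$ points, we show that HACK-MoG locates the jump with $O(\log N)$ labels, while single kernels, HACK-Cat and BMA need $\Omega(N)$ (Corollary 5.6).

## 2. Background

### 2.1 Gaussian Processes

We work on $[0,1]$ with exact observations $y_t=f(x_t)$. The experts are centered GPs with the Matérn-1/2 and Matérn-3/2 kernels
$$k_1(x,x')=\gamma_1e^{-\lambda_1|x-x'|},\qquad k_2(x,x')=\gamma_2(1+\lambda_2|x-x'|)e^{-\lambda_2|x-x'|},$$
where $\gamma_m,\lambda_m>0$ are arbitrary and fixed. Let $\mu_{t,m}$, $\sigma^2_{t,m}$ and $p_{t,m}$ be the predictive mean, variance and density of expert $m$ at the start of round $t$.

We use two standard facts [15]. The reproducing kernel Hilbert space of $k_m$ on $\mathbb R$ is $H^m(\mathbb R)$, with an equivalent norm. Also,
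$$\sigma_{t,m}(x)=\sup\{v(x):\ \|v\|_{k_m}\le1,\ v=0\text{ on the current design}\}.\tag{1}$$

### 2.2 Functions with a Jump

Fix $0<J_0\le B$. The class $\mathcal F$ consists of the functions equal to $g_-$ on $[0,s)$ and to $g_+$ on $[s,1]$, where:

- $s\in(0,1)$;
- $g_\pm\in C^2[0,1]$, with derivatives of orders $0,1,2$ bounded by $B$;
- the jump $J=g_+(s)-g_-(s)$ satisfies $|J|\ge J_0$.

### 2.3 AdaHedge Algorithm

For BAL, HACK uses the raw losses $\tilde\ell_m^{(t)}=-\ln p_{t,m}(y_t\mid x_t)$ and the clipped losses
$$\ell_m^{(t)}=\min\Big\{1,\ \big(\tilde\ell_m^{(t)}-\min_j\tilde\ell_j^{(t)}\big)/C_0\Big\},$$
where $C_0>0$ is fixed. Put
$$\tilde d_t=\tilde\ell_2^{(t)}-\tilde\ell_1^{(t)},\qquad d_t=\ell_2^{(t)}-\ell_1^{(t)},\qquad D_T=\sum_{t<T}d_t.$$
Then $d_t$ is $\tilde d_t/C_0$ truncated to $[-1,1]$.

Write $\omega_t$ for the weight of the smooth expert $m=2$. AdaHedge starts from $\omega_1=1/2$ and $\eta_1=\infty$. For $t\ge2$ it sets
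$$\omega_t=\frac1{1+e^{\eta_tD_t}},\qquad \eta_t=\frac{\ln2}{\sum_{i<t}\mathrm{gap}_i},\qquad \mathrm{gap}_i=\frac1{\eta_i}\ln\mathbb E\,e^{-\eta_i(\ell^{(i)}_m-\mathbb E\ell^{(i)}_m)}.$$
The expectations are over an expert $m$ drawn from the round-$i$ weights, and $\mathrm{gap}_1$ is understood as a limit. The gaps are nonnegative, so $\eta_t$ is nonincreasing.

## 3. Methodology

We first study arbitrary weight sequences, so that one set of estimates covers HACK and all the baselines.

### 3.1 Query Selection

The initial design is the grid $\{0,1/n_0,\dots,1\}$. Given a weight $\omega_t\in[0,1]$, the mixture has mean $\bar\mu_t=(1-\omega_t)\mu_{t,1}+\omega_t\mu_{t,2}$ and variance
$$\bar\sigma_t^2=\underbrace{(1-\omega_t)\sigma_{t,1}^2+\omega_t\sigma_{t,2}^2}_{\text{within}}+\underbrace{\omega_t(1-\omega_t)(\mu_{t,2}-\mu_{t,1})^2}_{\text{between}}.\tag{2}$$

A *run* is a sequence of weights and queries satisfying $\bar\sigma_t^2(x_t)\ge\frac12\max_x\bar\sigma_t^2(x)$. The factor $1/2$ permits inexact optimization. The methods we compare are the following runs:

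- **HACK-MoG** uses the weights of Section 2.3.
- **BMA** uses $\omega_T=1/(1+\exp\sum_{t<T}\tilde d_t)$.
- **Equal weights** uses $\omega_t=1/2$.
- **Single kernels, uniformly random kernel choice and HACK-Cat** maximize one expert's variance in each round, so they select queries with $\omega_t\in\{0,1\}$.

### 3.2 Variance and Disagreement Rounds

The design at the start of round $t$ divides $[0,1]$ into *cells*. The *jump cell* is the cell $[a,b]$ with $a<s\le b$, and the others are *regular*. We write:

- $I_t$ for the cell containing $x_t$;
- $\delta_t$ for the length of the jump cell;
- $h_t$ for the largest cell length;
- $E_t=\max_x|\mu_{t,2}(x)-\mu_{t,1}(x)|$.

With $n_t=n_0+t$, we have $1/n_t\le h_t\le1/n_0$.

Round $t$ is a *disagreement round* if the between term of (2) exceeds the within term at $x_t$. Otherwise it is a *variance round*. Let $U_T$ and $V_T$ count the disagreement and variance rounds before $T$, so that $U_T+V_T=T-1$.

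**Assumption 1.** $f\in\mathcal F$ and $n_0\ge n_*$.

This assumption is in force throughout. The threshold $n_*$, the positive constants $c,C$, and the constants in $O(\cdot)$ depend only on $B$, $J_0$, $C_0$ and the kernels. They do not depend on $f$, $n_0$, the horizon or the run. We enlarge $n_*$ finitely many times to absorb terms that vanish as $h_t\to0$.

## 4. Theoretical Analysis

The results of this section hold in every round of every run.

**Lemma 4.1.** *There is a constant $\theta\in(0,1/4]$ such that the following hold.*

1. *The query $x_t$ is at distance at least $\theta|I_t|$ from both ends of $I_t$.*
2. *For $m=1,2$, we have $c|I_t|^{2m-1}\le\sigma_{t,m}^2(x_t)\le C|I_t|^{2m-1}$.*
3. *In a variance round, $|I_t|\ge ch_t$ and $\omega_t(1-\omega_t)E_t^2\le Ch_t$.*
4. *In a disagreement round, $|\mu_{t,2}(x_t)-\mu_{t,1}(x_t)|\ge E_t/2$. Moreover, $\omega_tE_t^2\ge ch_t$ and $(1-\omega_t)E_t^2\ge ch_t^3$.*

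*Proof.* On a cell $I$, the function $\bar\sigma_t^2$ is a constant plus a quadratic form in $e^{\pm\lambda_1x}$, $e^{\pm\lambda_2x}$ and $xe^{\pm\lambda_2x}$. It therefore solves one fixed homogeneous linear differential equation with constant coefficients.

Rescale $I$ to $[0,1]$. For solutions $g$ of the rescaled equation, $\|g'\|_\infty/\|g\|_\infty$ is a continuous function of $|I|\in[0,1]$ and of the initial data on the unit sphere. By compactness, there is a constant $\Lambda\ge2$ with
$$\max_I|(\bar\sigma_t^2)'|\le\Lambda|I|^{-1}\max_I\bar\sigma_t^2.\tag{3}$$
Since $\bar\sigma_t^2$ vanishes exactly on the design, part 1 holds with $\theta=1/(2\Lambda)$.

If $v$ vanishes at both ends of $I$, Rolle's theorem and Cauchy–Schwarz give $|v|\le|I|^{m-1/2}\|v^{(m)}\|_{L^2}$ on $I$. By (1), this is the upper bound in part 2. For the lower bound, insert in (1) a smooth bump of radius $\theta|I|$ centered at the query. The same bound holds at the midpoint of any cell.

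Put $S=(1-\omega_t)h_t+\omega_th_t^3$. Evaluating at the midpoint of a longest cell and at a point of largest disagreement gives
$$\max\bar\sigma_t^2\ge\max\{cS,\ \omega_t(1-\omega_t)E_t^2\}.$$
The larger term of (2) at $x_t$ is at least a quarter of $\max\bar\sigma_t^2$. The within term at $x_t$ is at most $C(|I_t|/h_t)S$, which gives part 3. Comparing the between term with the same two lower bounds gives part 4. ∎

By part 1, a query in a cell of length at least $r$ is at distance at least $\theta r$ from all earlier points. Hence, for every interval $W$,
$$\#\{t:\ x_t\in W,\ |I_t|\ge r\}\le1+\frac{|W|}{\theta r}.\tag{4}$$

The next lemma describes the posterior means. Its proof is in Appendix A.

**Lemma 4.2.**

1. *We have $|\mu_{t,1}-f|\le C|I|^2$ on each regular cell $I$, and $|\mu_{t,1}-f|\le C$ on the jump cell.*
2. *For every $x$, we have $|\mu_{t,2}(x)-f(x)|\le C\big(e^{-|x-s|/(2h_t)}+h_t^2\big)$.*
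3. *At points of the jump cell at distance at least $\theta\delta_t$ from its ends, every convex combination of $\mu_{t,1}$ and $\mu_{t,2}$ differs from $f$ by at least $c$.*
4. *We have $c\le E_t\le C$.*
5. *In a disagreement round, $\delta_t+|x_t-s|\le C|I_t|$.*

The lower bound in part 4 says that the disagreement never fades. The upper bound is the delicate point, because cubic spline interpolation is unbounded on strongly graded meshes [16]. The acquisition rule prevents this instability: it shortens the jump cell only when the overshoot in all other cells is bounded.

**Lemma 4.3.** *In a variance round, $\omega_t(1-\omega_t)\le Ch_t$. In a disagreement round, $\omega_t\ge ch_t$ and $1-\omega_t\ge ch_t^3$. Furthermore,*
$$h_T\le\frac C{n_0+V_T},\qquad\delta_T\le\frac C{n_0}e^{-cU_T}.\tag{5}$$

*Proof.* The bounds on the weights follow from Lemma 4.1(3,4) and Lemma 4.2(4).

Every variance round before $T$ has $|I_t|\ge ch_T$, so (4) gives $V_T\le C/h_T$. Together with $n_0\le1/h_T$, this proves the first bound in (5).

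By Lemma 4.2(5), a disagreement round with $|I_t|\in[r,2r)$ has $|x_t-s|\le Cr$. By (4), there are at most $C$ such rounds for each $r$. Before time $T$, these lengths lie in $[c\delta_T,1/n_0]$. Summing over dyadic $r$ gives $U_T\le C+C\ln\frac1{n_0\delta_T}$, which is the second bound. ∎

Thus variance rounds refine the whole domain, and disagreement rounds shrink the jump cell geometrically. We next show that the two kinds of round favor opposite experts.

**Lemma 4.4.**

1. *If $t$ is a disagreement round or $I_t$ is the jump cell, then $\tilde d_t\ge c|I_t|^{-3}$ and $d_t=1$.*
2. *In every other round, $\tilde d_t\ge-C\ln(1/h_t)$.*
3. *We have $d_t=-1$ in all but at most $C\ln^2n_T$ of the variance rounds before $T$.*

*Proof.* Put $e_m=\mu_{t,m}(x_t)-f(x_t)$. By Lemma 4.1(2),
$$\tilde d_t=\ln|I_t|+O(1)+\frac{e_2^2}{2\sigma_{t,2}^2(x_t)}-\frac{e_1^2}{2\sigma_{t,1}^2(x_t)}.\tag{6}$$

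In part 1 we have $|e_2|\ge c$. For the jump cell this is Lemma 4.2(3). For a regular cell it follows from $|e_2-e_1|\ge E_t/2\ge c$ and $|e_1|\le Ch_t^2$. Since $|e_1|\le C$ in both cases, (6) is at least $c|I_t|^{-3}-C|I_t|^{-1}$. This proves part 1, because $|I_t|\le1/n_*$.

In part 2 the cell is regular and $|I_t|\ge ch_t$. The last term of (6) is then $O(|I_t|^3)$, and the claim follows.

For part 3, consider a variance round with $|x_t-s|\ge4h_t\ln(1/h_t)$. Lemma 4.2(2) gives $|e_2|\le Ch_t^2$, while $\sigma_{t,2}^2(x_t)\ge ch_t^3$. Hence $\tilde d_t\le\ln h_t+C\le-C_0$, and $d_t=-1$.

Group the remaining variance rounds by the dyadic interval $(r/2,r]$ containing $h_t$. Within a group, $|I_t|\ge cr$ and $|x_t-s|\le4r\ln n_T$. By (4), each group has at most $C\ln n_T$ rounds, and there are at most $C\ln n_T$ groups. ∎

## 5. Bayesian Active Learning

We now apply these estimates to HACK-MoG and then to the baselines.

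### 5.1 Losses and Weights

**Theorem 5.1.** *Every run of HACK-MoG satisfies the following for all $T\ge n_0$.*

1. *Both $U_T$ and $V_T$ equal $T/2+O(\ln^2T)$, and $1\le D_T\le C\ln^2T$.*
2. *We have $\omega_T\le C/T$. If $T$ is a disagreement round, then also $\omega_T\ge c/T$.*
3. *We have $h_T\le C/T$ and $\delta_T\le e^{-cT}$.*

*Proof.* Lemma 4.4 gives, for every $T$,
$$U_T-V_T\le D_T\le U_T-V_T+C\ln^2n_T.\tag{7}$$

*Step 1: the learning rate.* Since $\omega_1=1/2$, Lemma 4.3 shows that round 1 is a disagreement round. Hence $D_2=1$, $\mathrm{gap}_1=1/2$ and $\eta_2=2\ln2<1.4$.

For $t\ge2$, the inequality $e^x\le1+x+x^2$, valid for $x\le1.4$, gives
$$\mathrm{gap}_t\le\eta_t\operatorname{Var}(\ell_m^{(t)})\le\eta_t\omega_t.$$
This yields the first inequality below, and squaring and summing yields the second:
$$\eta_{t+1}^{-1}\le\eta_t^{-1}+2\eta_t\omega_t,\qquad\eta_T^{-2}\le1+12\sum_{2\le t<T}\omega_t.\tag{8}$$

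*Step 2: the rough expert stays ahead.* Put $Z_t=\eta_tD_t=\ln\frac{1-\omega_t}{\omega_t}$. We show by induction that $D_t\ge1$ for $t\ge2$. A disagreement round increases $D_t$. In a variance round, the induction hypothesis gives $\omega_t\le1/2$, so Lemma 4.3 gives
$$Z_t\ge\ln(c/h_t)\ge8.\tag{9}$$
Then $D_t\ge8/1.4$, and so $D_{t+1}\ge1$.

*Step 3: its lead is small.* Let $\tau$ be the last disagreement round before $T\ge2$. If $\tau=1$, then $D_\tau=0$. Otherwise $\omega_\tau\ge c/n_T$ by Lemma 4.3, so $D_\tau\le\eta_T^{-1}\ln(Cn_T)$. The rounds strictly between $\tau$ and $T$ are variance rounds. By Lemma 4.4(3),
$$D_T\le C\eta_T^{-1}\ln n_T+C\ln^2n_T.\tag{10}$$
Using $\omega_t\le1$ in (8), we obtain $D_T\le C\sqrt{n_T}\ln n_T$. By (7), $V_T\ge(T-1-D_T)/2$. Therefore
$$n_0+V_T\ge n_T/4.\tag{11}$$

*Step 4: the weight is $O(1/T)$.* For $t\ge2$, (8) gives $\eta_{t+1}/\eta_t\ge1-2\eta_t^2\omega_t$. Since $D_{t+1}\ge0$ and $\omega_t\le e^{-Z_t}$,
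$$Z_{t+1}\ge(1-2\eta_t^2\omega_t)(Z_t+\eta_td_t)\ge Z_t+\eta_t\big(d_t-3e^{-Z_t}(Z_t+2)\big).$$
If $Z_t\ge4$, the right side is at least $Z_t+\eta_t(d_t-1)$. In this range, a disagreement round does not decrease $Z_t$, and no round decreases it by more than $4$.

Suppose there is a variance round before $T$, and let $\tau$ be the last one. By (9) and the preceding observation, $Z_T\ge Z_\tau-4$. Hence (5) and (11) give
$$\omega_T\le Ch_\tau\le\frac C{n_0+V_T-1}\le\frac CT.$$
If there is no such round, then $D_T=T-1$ and $\eta_T\ge c/\sqrt T$, so $\omega_T\le e^{-c\sqrt T}$. Thus $\omega_T\le C/T$ for every $T\ge2$.

*Step 5: conclusion.* Substituting this bound in (8) gives $\eta_T^{-2}\le C\ln n_T$, so (10) improves to $D_T\le C\ln^2n_T$. For $T\ge n_0$ we have $n_T\le2T$. Part 1 now follows from (7). The lower bound in part 2 and both bounds in part 3 follow from Lemma 4.3. ∎

A loss gap would make $|D_T|$ grow linearly, so part 1 rules one out. The weights do concentrate, but slowly enough for the minority expert to direct half of the queries.

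*Remark.* The proof uses only (8) and the fact that $\eta_t$ is nonincreasing and at most $1.4$ for $t\ge2$. It therefore also covers Hedge with $\eta=1$. For $C_0=1$, that algorithm differs from BMA only in the clipping. In view of Theorem 5.4, the clipping, introduced in [1] to bound the losses and stabilize the weights, changes the rate of convergence.

### 5.2 Convergence Rates

**Theorem 5.2.** *For $1\le p<\infty$ and $T\ge n_0$, the expert with the larger HACK-MoG weight is expert 1, and*
$$\|\mu_{T,1}-f\|_{L^p}\le C_pT^{-2},\qquad\|\bar\mu_T-f\|_{L^p}\le C_pT^{-1-1/p}.$$

*Proof.* Expert 1 leads because $D_T\ge1$. Lemma 4.2(1,2) gives
$$\|\mu_{T,1}-f\|_{L^p}\le C(h_T^2+\delta_T^{1/p}),\qquad\|\mu_{T,2}-f\|_{L^p}\le Ch_T^{1/p}.$$
The mixture error is at most the first error plus $\omega_T$ times the second. Now apply Theorem 5.1(2,3). ∎

Proposition 5.5 shows that $T^{-2}$ is the minimax rate for deterministic methods. The leading expert attains it for every finite $p$, and the mixture mean attains it for $p=1$. The output of BAL in [1] is the dataset itself, which also adapts to higher smoothness.

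**Corollary 5.3.** *Let $q\ge2$, and let $f,\tilde f\in\mathcal F$ have $C^q$ pieces whose $q$-th derivatives are bounded by $B$. Suppose they agree on the HACK-MoG design for $f$ at time $T\ge n_0$, and that this design has at least $q$ points on each side of $s$. Then $\|f-\tilde f\|_{L^p}\le C_{p,q}T^{-q}$.*

*Proof.* On the jump cell $[a,b]$ we have $|f(b)-f(a)|\ge J_0-B\delta_T>B\delta_T$. The jump of $\tilde f$ must therefore also lie in $(a,b]$. Each point of $[0,a]\cup[b,1]$ is within $qh_T$ of $q$ zeros of $f-\tilde f$ on its own side. The interpolation remainder formula gives $|f-\tilde f|\le2B(qh_T)^q/q!$ there. The jump cell contributes at most $2B\delta_T^{1/p}$ to the norm. ∎

The dataset thus determines $f$ to the order achieved by the algorithm of [14], although HACK is never told $q$.

### 5.3 Comparison with Baselines

**Theorem 5.4.** *Consider either single kernel, uniformly random kernel choice, HACK-Cat, or BMA. For every $f\in\mathcal F$, every realization and every $T\ge n_0$,*
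$$\delta_T\ge c/T,\qquad\min_{w\in[0,1]}\|(1-w)\mu_{T,1}+w\mu_{T,2}-f\|_{L^p}\ge cT^{-1/p}.$$
*The same bounds hold for all sufficiently large $T$ in any run with $\omega_t=o(1/t)$ or $1-\omega_t=o(t^{-3})$.*

*Proof.* By Lemma 4.2(3), the error is at least $c\delta_T^{1/p}$, so it suffices to bound $\delta_T$. If a variance round $t$ splits the jump cell, Lemma 4.1 gives $\delta_{t+1}\ge\theta\delta_t\ge c/n_t$. Hence, if all rounds from $t_0$ onward are variance rounds,
$$\delta_T\ge\min\{\delta_{t_0},\ c/n_T\}.\tag{12}$$

When $\omega_t\in\{0,1\}$ the between term vanishes, and (12) applies with $t_0=1$. Under either asymptotic condition on the weights, Lemma 4.3 permits only finitely many disagreement rounds, so (12) applies with some $t_0$.

For BMA, round 1 is a disagreement round. Fix $T\ge2$. Some round $t<T$ covered by Lemma 4.4(1) has $|I_t|\le h_T/\theta$. Indeed, if the jump cell has been split, take its last split. If it has not, then $h_T=1/n_0$ and round 1 qualifies. Lemma 4.4(1,2) and $V_T\le C/h_T$ now give
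$$\sum_{t<T}\tilde d_t\ge ch_T^{-3}-Ch_T^{-1}\ln(1/h_T)\ge ch_T^{-3}/2.$$
Thus $\omega_T\le\exp(-ch_T^{-3}/2)$, which by Lemma 4.3 is too small for a disagreement round. Apply (12) with $t_0=2$ and $\delta_2\ge\theta/n_0$. ∎

BMA fails because a single raw loss near the jump outweighs all the gains elsewhere. The last assertion also covers the concentration established in [1], where a loss gap reduces the losing weight to $e^{-\Omega(\sqrt T)}$. Concentration at that speed would destroy the improvement. Weights that remain too evenly spread fail for the opposite reason.

**Proposition 5.5.** *For $T\ge n_0$, every deterministic method has worst-case $L^p$ error at least $cT^{-2}$ on $\mathcal F$. If a deterministic method produces runs with $\omega_t(1-\omega_t)\ge\varepsilon>0$ for all $t<T$, then every estimator based on its data has worst-case error at least $c(n_0+1/\varepsilon)^{-2}$.*

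*Proof.* Let $f_0$ equal $-J_0/2$ on $[0,1/4)$ and $J_0/2$ on $[1/4,1]$. Suppose the design for $f_0$ cuts $[1/2,1]$ into $K$ intervals, of lengths $r_i$. On the $i$-th interval put $g=cr_i^2u^3(1-u)^3$, where $u$ is the relative position. Put $g=0$ elsewhere.

For a small enough constant $c$, both $f_0+g$ and $f_0-g$ lie in $\mathcal F$. They generate the same data as $f_0$, so the error on one of them is at least
$$\|g\|_{L^p}\ge\|g\|_{L^1}\ge c\sum_ir_i^3\ge cK^{-2}.$$
The first claim follows from $K\le n_T$.

For the second claim, Lemma 4.2(5) places every disagreement query within $C/n_0$ of $1/4$, and hence outside $[1/2,1]$. Every variance round before $T$ has $|I_t|\ge ch_t\ge c\varepsilon$, so (4) allows at most $C/\varepsilon$ of them. Thus $K\le C(n_0+1/\varepsilon)$. ∎

With equal weights, the design for $f_0$ receives only finitely many points in $[1/2,1]$, so the method is inconsistent. More generally, consider the schedules $\omega_t=(t+1)^{-\nu}$ as $T\to\infty$. For $0<\nu<1$ the worst-case error is at least of order $T^{-2\nu}$, and for $\nu>1$ it is at least of order $T^{-1/p}$. Only $\nu=1$ can be optimal, and this is the exponent that HACK finds.

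The separation also holds on a finite pool, which is the form of BAL used in [1].

**Corollary 5.6.** *Let $N$ be a multiple of $n_0$, and let each query maximize $\bar\sigma_t^2$ over $\{0,1/N,\dots,1\}$. There is a constant $C_1\ge1$ such that HACK-MoG reaches $\delta_T\le C_1/N$ at some $T\le n_0+C\ln N$. The methods named in Theorem 5.4 require $n_T\ge cN$.*

*Proof.* Suppose the rounds before $t$ form a run and $\delta_t>C_1/N$. An exact maximizer over $[0,1]$ would extend this run. By Lemmas 4.1(3) and 4.2(5), its cell has length at least $c\delta_t$. By (3), the nearest pool point has at least half the maximal variance, provided $C_1$ is large enough.

The pool algorithm is therefore a run until $\delta_t\le C_1/N$ first occurs. Now apply Theorem 5.1(3) to HACK-MoG and (12) to the other methods. ∎

## 6. Conclusion

A mixture of stationary kernels can adapt to a feature that none of its members can represent. On functions with a jump, HACK-MoG produces a minimax-optimal design, while single kernels, categorical sampling, BMA and equal weights do not. The improvement depends on the disagreement term, the clipping of the losses, and the absence of a loss gap.

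The results concern one dimension, one jump, exact observations, two kernels with fixed hyperparameters, and a sufficiently fine initial grid. They do not cover the noise or hyperparameter refitting used in the experiments of [1]. With several jumps, we expect that a large jump can take all the disagreement queries, but we have not proved this. We also do not know whether the mixture mean attains $T^{-2}$ for $p>1$.

## Appendix A. Proofs

This appendix proves Lemma 4.2. The slope equations and their geometric decay adapt classical cubic spline arguments [17]. The acquisition rule enters in A.4, through Lemma 4.1.

We omit the round index and write $\lambda=\lambda_2$ and $\partial=d/dx$. Replacing $f$ by $-f$ preserves runs, so we assume $J>0$. On a cell $[z,z']$ of length $r$, we write $x=z+ru$.

### A.1 The Means on One Cell

On each cell, $\mu_1''=\lambda_1^2\mu_1$. Hence $\mu_1$ differs by $O(r^2)$ from the linear interpolant of its end values. This proves **part 1**. On the jump cell it gives
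$$\mu_1=f(a)+Ju+O(\delta).\tag{A1}$$

The function $\mu_2$ is $C^2$ on $\mathbb R$ and solves $(\partial^2-\lambda^2)^2v=0$ on each cell. It also satisfies $(\partial-\lambda)^2\mu_2=0$ for $x\le0$ and $(\partial+\lambda)^2\mu_2=0$ for $x\ge1$.

In the variable $u$, the cell equation depends analytically on $r^2$. At $r=0$ its solutions are cubics, for which Hermite interpolation is uniquely solvable. For small $r$, every solution therefore has the form
$$v(x)=v(z)\varphi(1-u)+v(z')\varphi(u)+rv'(z)\psi(u)-rv'(z')\psi(1-u),\tag{A2}$$
where $\varphi=3u^2-2u^3+O(r^2)$ and $\psi=u(1-u)^2+O(r^2)$ in $C^2[0,1]$.

Define the cell's coefficients
$$\alpha=-\tfrac12\psi''(0)=2+O(r^2),\qquad\beta=\tfrac12\psi''(1)=1+O(r^2).$$
We may assume that $|\alpha-2|\le0.01$ and $|\beta-1|\le0.01$ on every cell. With $S=(v(z')-v(z))/r$, differentiating (A2) gives
$$\begin{aligned}-\tfrac12v''(z)&=\frac{\alpha v'(z)+\beta v'(z')-3S}r+O(|v(z)|+|v(z')|),\\ \tfrac12v''(z')&=\frac{\beta v'(z)+\alpha v'(z')-3S}r+O(|v(z)|+|v(z')|).\end{aligned}\tag{A3}$$

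### A.2 The Slope Equations

Let $\zeta$ be the vector of values of $\mu_2'-f'$ on the design, where $f'$ is the derivative of the relevant piece. Define a tridiagonal matrix $A$ by adding, for each cell, the block
$$\frac1r\begin{pmatrix}\alpha&\beta\\\beta&\alpha\end{pmatrix}$$
at its two endpoints, and then adding $\lambda$ to the first and last diagonal entries.

On a regular cell, $\alpha f'(z)+\beta f'(z')-3S=O(r)$. On the jump cell, it equals $-3(J+O(\delta))/\delta$. The same holds with $\alpha$ and $\beta$ exchanged. Thus (A3), the continuity of $\mu_2''$ and the two boundary equations give
$$A\zeta=3\delta^{-2}(J_a\mathbf e_a+J_b\mathbf e_b)+\mathbf w,\qquad J_a,J_b=J+O(\delta),\quad\|\mathbf w\|_\infty\le C.$$
Here $\mathbf e_a$ and $\mathbf e_b$ are the coordinate vectors of $a$ and $b$.

In each row of $A$, the diagonal entry exceeds the sum of the others by at least $0.98/h$. Consequently
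$$\zeta=\xi+O(h),\qquad\text{where}\quad A\xi=3\delta^{-2}(J_a\mathbf e_a+J_b\mathbf e_b).\tag{A4}$$

We solve for $\xi$ to the right of the jump. The left side is symmetric. Let $b=z_0<\dots<z_K=1$ be the design points there, and let $\xi_k$ be the entry at $z_k$. Let $r_k,\alpha_k,\beta_k$ belong to the cell $[z_{k-1},z_k]$. Eliminating from the right end gives $\xi_k=-\rho_k\xi_{k-1}$, where
$$\kappa_K=\lambda,\qquad\rho_k=\frac{\beta_k}{\alpha_k+r_k\kappa_k},\qquad\kappa_{k-1}=\frac{\alpha_k-\beta_k\rho_k}{r_k}.\tag{A5}$$
By downward induction,
$$0<\rho_k\le0.51,\qquad\kappa_{k-1}\ge1.4/r_k.\tag{A6}$$

Put $\kappa_+=\kappa_0$, and define $\kappa_-$ in the same way on the left. With $\alpha,\beta$ now belonging to the jump cell, set $Q_\pm=\alpha+\delta\kappa_\pm$. The two remaining equations are
$$Q_-\xi_a+\beta\xi_b=3J_a/\delta,\qquad\beta\xi_a+Q_+\xi_b=3J_b/\delta.$$
Write $\pi_-=\delta\xi_a/J$ and $\pi_+=\delta\xi_b/J$. Then
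$$\pi_+=3\,\frac{J_b/J-\beta J_a/(JQ_-)}{Q_+-\beta^2/Q_-}.$$
We may assume $J_a/J,\,J_b/J\in[0.99,1.01]$. The numerator of the fraction then lies in $[0.47,1.01]$, and its denominator lies in $[0.74Q_+,Q_+]$. By symmetry,
$$\frac1{2+\delta\kappa_\pm}\le\pi_\pm\le\frac5{2+\delta\kappa_\pm}\le2.5.\tag{A7}$$

### A.3 Lower Bounds

On the jump cell, (A2), (A4) and (A7) give
$$\mu_2=f(a)+JP(u)+O(\delta),\qquad P(u)=u^3+(3-\pi_+)u^2(1-u)+\pi_-u(1-u)^2.\tag{A8}$$
Since $0\le\pi_\pm\le3$, we have $u^3\le P(u)\le1-(1-u)^3$. For $u\in[\theta,1-\theta]$, both $u$ and $P(u)$ therefore lie in $[\theta^3,1-\theta^3]$. Every value of $f$ on this cell is within $O(\delta)$ of $f(a)$ or of $f(a)+J$. Together with (A1), this proves **part 3**.

Define the *overshoot* of the $k$-th cell on the right as $o_k=r_k|\xi_{k-1}|$. Formula (A2), applied to the values and slopes of $f$, reproduces $f$ up to $O(r_k^2)$. Hence, on this cell,
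$$\mu_2-f=r_k\xi_{k-1}\big(\psi(u)+\rho_k\psi(1-u)\big)+O(h^2).$$
Since $|\psi|\le1/4$ and $\psi(1/2)\ge1/9$, it follows that
$$o_k/9-Ch^2\le\max_{[z_{k-1},z_k]}|\mu_2-f|\le o_k+Ch^2.\tag{A9}$$
By part 1, the same bounds hold for $|\mu_2-\mu_1|$.

At least one side of the jump has a regular cell, and by symmetry we take it to be the right side. There are two cases.

- Suppose $\pi_+\le1/2$. The cubic $P(u)-u$ has derivative $\pi_+-1\le-1/2$ at $u=1$. By equivalence of norms on cubics, its maximum modulus on $[0,1]$ is at least $c$. Then (A1) and (A8) give $E\ge c$.
- Suppose $\pi_+>1/2$. Then (A7) gives $\delta\kappa_+<8$, and (A6) gives $r_1>\delta/6$. Thus $o_1=r_1\pi_+J/\delta\ge J/12$, and (A9) gives $E\ge c$.

This proves the **lower bound in part 4**.

### A.4 Bounded Overshoot

Define
$$R_+=\max_{1\le k\le K}r_k\prod_{j<k}\rho_j,\qquad G_+=\frac{R_+}{\delta(2+\delta\kappa_+)},$$
with $R_+=0$ if $K=0$. Define $G_-$ symmetrically, and put $G=\max\{G_-,G_+\}$. By (A7), the largest overshoot on the right lies between $JG_+$ and $5JG_+$. Both means are bounded on the jump cell, so (A9) gives
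$$E\le C(1+G),\qquad G\le C(1+E).\tag{A10}$$
Initially $G\le1/2$. The following three claims show that $G\le C$ in every round.

**Claim 1: splitting a regular cell does not increase $G$.**

We first give a variational description of $\kappa_k$. On a cell, prescribe zero end values and end slopes $m,m'$. The minimizer of
$$\tfrac12\int\big(v''^2+2\lambda^2v'^2+\lambda^4v^2\big)$$
solves the cell equation. Integration by parts and (A3) show that the minimum is
$$\tfrac12\big[v''v'\big]_z^{z'}=\frac{\alpha m^2+2\beta mm'+\alpha m'^2}r.$$
Minimizing successively over the slopes reproduces the recursion (A5). Hence $\kappa_k$ is the minimum of
$$\tfrac12\int_{z_k}^1\big(v''^2+2\lambda^2v'^2+\lambda^4v^2\big)+\lambda v'(1)^2$$
over functions $v\in H^2$ that vanish at $z_k,\dots,z_K$ and satisfy $v'(z_k)=1$.

Now split the $k$-th right cell, of length $r$, into a nearer cell of length $r'$ and a farther cell of length $r''$. This adds a constraint, so $\kappa_j$ does not decrease for $j<k$. In particular, $\kappa_+$ does not decrease, and $\rho_j$ does not increase for $j<k$. The factors $\rho_j$ with $j>k$ are unchanged.

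The factor $\rho_k$ is replaced by two factors $\rho'$ and $\rho''$. By (A5) and (A6),
$$\rho'\le\frac{1.01}{1.99+1.4r'/r''}\le\frac{1.01\,r''}{1.4\,r},\qquad\rho''\le\frac{1.01}{1.99+r''\kappa_k}.$$
Therefore
$$\rho'\rho''\le\frac{0.73}{1.99+r\kappa_k}\le\frac{0.99}{2.01+r\kappa_k}\le\rho_k.$$
Thus no term of $R_+$ from an unsplit cell increases, and each of the two new terms is at most the term it replaces. So $G_+$ does not increase, while $G_-$ is unchanged.

**Claim 2: the jump cell is split only when $G\le C$.**

If the split occurs in a variance round, Lemma 4.1(3) gives $\delta\ge ch$. Since $R_\pm\le h$, we obtain $G\le C$.

If it occurs in a disagreement round, Lemma 4.1(4) gives $E\le2|\mu_2(x_t)-\mu_1(x_t)|$. This is at most $C$ by (A1) and (A8), so (A10) gives $G\le C$.

**Claim 3: splitting the jump cell replaces $G$ by at most $C(1+G)$.**

By Lemma 4.1(1), both new cells have length at least $\theta\delta$. Suppose that the new regular cell lies on the right. The quantities $R_-$ and $\kappa_-$ are unchanged, so $G_-$ grows by a factor of at most $\theta^{-2}$.

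On the right, (A5) shows that the new first cell has a factor $\rho\le C/(2+\delta\kappa_+)$. The new value of $R_+$ is therefore at most
$$\max\{\delta,\rho R_+\}\le\delta(1+CG_+).$$
The new denominator in the definition of $G_+$ is at least $2\theta\delta$, which proves the claim.

Consequently $G\le C$ throughout the run. By (A10), this proves the **upper bound in part 4**. It also shows that every overshoot is at most $C$.

### A.5 Localization

We now have $r_j|\xi_{j-1}|\le C$ for every $j$, and $\delta|\xi_0|\le C$ by (A7). The geometric decay (A6) then gives
$$(z_k-a)|\xi_k|=\delta|\xi_k|+\sum_{j=1}^kr_j|\xi_k|\le C+C\sum_{j=1}^k0.51^{\,k-j+1}\le C.\tag{A11}$$

Part 5 is immediate if $I_t$ is the jump cell. Suppose instead that a disagreement round selects the $k$-th right cell. Lemma 4.1(4), part 4 and (A9) give $o_k\ge c$. By (A11),
$$\delta\le z_{k-1}-a\le C/|\xi_{k-1}|=Cr_k/o_k\le Cr_k.$$
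Since $|x_t-s|\le(z_{k-1}-a)+r_k$, this proves **part 5**.

For part 2, the error is bounded everywhere by (A8) and (A9). It therefore suffices to treat $x-s>3h$. Let $x$ lie in the $k$-th right cell, and let $i$ be the first index with $z_i-a\ge h$. Then $z_i-a<2h$ and $i\le k-1$, and (A11) gives $|\xi_i|\le C/h$. Moreover,
$$k-1-i\ge\frac{z_{k-1}-z_i}h\ge\frac{x-s}h-3.$$
Since $0.51<e^{-1/2}$,
$$o_k\le h\,|\xi_i|\,0.51^{\,k-1-i}\le Ce^{-(x-s)/(2h)}.$$
Together with (A9) and the symmetric bound on the left, this proves **part 2**. ∎
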